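\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\A{{\bf A}}
\def\B{{\bf B}}
\def\D{{\bf D}}
\def\E{{\bf E}}
\def\F{{\bf F}}
\def\G{{\bf G}}
\def\I{{\bf I}}
\def\K{{\bf K}}
\def\M{{\bf M}}
\def\N{{\bf N}}
\def\R{{\bf R}}
\def\S{{\bf S}}
\def\U{{\bf U}}
\def\V{{\bf V}}
\def\W{{\bf W}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\e{{\bf e}}
\def\x{{\bf x}}
\def\0{{\bf 0}}
\def\OM{{\mathcal O}}
\def\RB{{\mathbb R}}
\def\tr{\mathrm{tr}}
\def\range{\mathrm{range}}

\title{A Simpler Proof of the Bound for Sketched Generalized Matrix Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

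\maketitle

\begin{abstract}
Generalized matrix approximation, the problem $\min_\X\|\A-\M\X\N\|_F$, supplies the core matrix in CUR decomposition and in kernel approximation. Ye, Ye and Zhang showed that it can be sketched on both sides with relative error $\OM(\epsilon)$, provided that each sketch meets the usual conditions for least squares regression. We give a short, self-contained proof of their theorem. A one-sided sketched regression increases the distance to any feasible matrix by a factor of at most $\sqrt{1+4\epsilon}$. We apply this fact once on each side and choose the feasible matrix that completes a right triangle. The approximation ratio obtained is $1+4\epsilon$, which is best possible under the conditions used.
\end{abstract}

\section{Introduction}

Many methods for compressing a large matrix first select a column space and a row space, and then fit a small core matrix between them. The exact fit can be expensive, so it is often computed from a sketch of the data \cite{wang2016,boutsidis2016,tropp2019}.

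The fitting step is the generalized matrix approximation problem
\[
\min_{\X}\|\A-\M\X\N\|_F,
\]
with $\A\in\RB^{m\times n}$, $\M\in\RB^{m\times c}$ and $\N\in\RB^{r\times n}$. Its sketched version minimizes $\|\S_\M(\A-\M\X\N)\S_\N^T\|_F$, where $\S_\M$ has $s_c$ rows and $\S_\N$ has $s_r$ rows.

For ordinary least squares regression there is only one sketch, and two properties of it give relative error $\OM(\epsilon)$: a subspace embedding of constant distortion, and approximate matrix multiplication with error $\sqrt{\epsilon/c}$ \cite{sarlos2006,clarkson2009,drineas2011}. Ye, Ye and Zhang \cite{ye2016} proved that the same two properties suffice when both sides are sketched. This gave $s_c=\OM(c/\epsilon)$ and $s_r=\OM(r/\epsilon)$, improving on \cite{wang2016,boutsidis2016}. Their proof rewrites the solution through two SVDs, solves the two-sided normal equations, and bounds two inverse Gram matrices. It then splits the optimal residual and estimates the doubly sketched pieces by three matrix product bounds, two of them nested.

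Later work has refined the analysis of this estimator. Ye, Wang, Zhang and Zhang \cite{ye2019} obtain sketch sizes that depend on the individual blocks of the residual, and remark that the one-sided theory does not directly yield the two-sided bounds. Tropp et al.\ \cite{tropp2019} expand the error of the core matrix into three terms and take expectations for Gaussian sketches. Niu et al.\ \cite{niu2026} study a debiased sampling variant. Haselby et al.\ \cite{haselby2023} recover the core of a tensor one mode at a time and prove a constant-factor guarantee.

Here we derive the theorem of \cite{ye2016} from a single one-sided inequality, which takes two displays to prove. The usual regression guarantee bounds the distance from the output to the \emph{input}. Our inequality bounds its distance to an arbitrary \emph{feasible matrix}, and in this form two regressions compose by multiplying their constants. The two-sided normal equations, the splitting of the two-sided residual and the doubly sketched terms all disappear. Table~\ref{tb:comp} compares the two proofs.

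\begin{table}[ht]
\centering
\caption{Comparison of the proofs, for product error parameters $\sqrt{\epsilon/c}$ and $\sqrt{\epsilon/r}$}
\label{tb:comp}
\begin{tabular}{|l|c|c|}
\hline
 & Ye, Ye and Zhang \cite{ye2016} & Section~\ref{sec:proof} \\ \hline
Normal equations & two-sided & one-sided \\ \hline
Gram matrices inverted & two & none \\ \hline
Optimal two-sided residual & split and bounded piecewise & kept whole \\ \hline
Product bounds used & three & one per sketch \\ \hline
Ratio before rescaling $\epsilon$ & $\sqrt{1+256\epsilon}$, for $\epsilon\le1$ & $1+4\epsilon$, for all $\epsilon>0$ \\ \hline
\end{tabular}
\end{table}

Two ingredients are classical. The first display in the proof of Lemma~\ref{lem:one} is the standard estimate for sketched regression \cite{sarlos2006,clarkson2009,drineas2011}. The closing right-triangle step is a form of the planar argument behind the identity $\|P\|=\|I-P\|$ for nontrivial projections \cite{kato1960,szyld2006}, which Xu and Zikatanov \cite{xu2003} used to sharpen Galerkin error bounds. The closest two-sided result in this spirit is due to Kirsten and Simoncini \cite[Proposition 6.1]{kirsten2020}, who bound the approximation ratio of two-sided interpolation by the product of the operator norms of two oblique projectors. The conditions needed here test each sketch on only one residual, so they do not control those norms. Our observation is that the planar argument needs only translates of the input by feasible matrices, and all these translates have the same residual.

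\section{Notation and Preliminaries}

This section fixes the notation and defines the two properties required of a sketch.

\subsection{Notation}

All matrices are real. We write $\langle\A,\B\rangle=\tr(\A^T\B)$ and $\|\A\|_F^2=\langle\A,\A\rangle$. Orthogonality between two matrices refers to this inner product. The spectral norm is $\|\cdot\|_2$, the column space of $\M$ is $\range(\M)$, and the Moore--Penrose pseudoinverse is $\M^\dagger$. Recall that $\M\M^\dagger$ is the orthogonal projector onto $\range(\M)$ and that $(\M^\dagger)^T=(\M^T)^\dagger$.

Throughout, the columns of $\U$ and of $\V$ are orthonormal bases of $\range(\M)$ and $\range(\N^T)$ respectively. Thus $\|\U\|_F^2\le c$ and $\|\V\|_F^2\le r$. Neither $\M$ nor $\N$ is assumed to have full rank.

\subsection{Subspace Embedding}

\begin{definition}
A matrix $\S$ is an \emph{$\epsilon_0$-subspace embedding} for $\M$ if
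\[
(1-\epsilon_0)\|\M\x\|_2^2\le\|\S\M\x\|_2^2\le(1+\epsilon_0)\|\M\x\|_2^2\qquad\text{for all }\x.
\]
It satisfies the \emph{product bound} for the pair $(\U,\E)$ with error parameter $\gamma$ if
\begin{equation}\label{eq:multi}
\|\U^T\S^T\S\E-\U^T\E\|_F\le\gamma\|\U\|_F\|\E\|_F .
\end{equation}
\end{definition}

The following standard facts convert these properties into sketch sizes. The proof of the main theorem does not use them.

\begin{theorem}[see \cite{clarkson2013,woodruff2014}]\label{thm:sizes}
Fix $\delta,\gamma\in(0,1)$, a matrix $\U\in\RB^{m\times d}$ with orthonormal columns, and a matrix $\E$ with $m$ rows. Let $\S\in\RB^{s\times m}$ be a matrix of independent $N(0,1/s)$ entries, a sparse embedding (CountSketch) matrix, or a leverage-score sampling matrix for $\U$. There is a constant $C$, depending only on $\delta$, for which each of the following holds with probability at least $1-\delta$.
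\begin{enumerate}
\item $\S$ is a $1/2$-subspace embedding for $\U$, provided that $s$ is at least $Cd$, $Cd^2$ or $Cd\log(d+1)$ respectively.
\item $\S$ satisfies \eqref{eq:multi}, provided that $s\ge C\gamma^{-2}$.
\end{enumerate}
\end{theorem}

\section{Main Result}

We state the main theorem of \cite{ye2016} with an explicit constant, and name the one pair on which each sketch has to satisfy the product bound.

\begin{theorem}\label{thm:main}
Let $\A\in\RB^{m\times n}$, $\M\in\RB^{m\times c}$, $\N\in\RB^{r\times n}$ and $\epsilon>0$. Let $\S_\M\in\RB^{s_c\times m}$ and $\S_\N\in\RB^{s_r\times n}$ be $1/2$-subspace embeddings for $\M$ and $\N^T$ respectively, and put $\B=\A\S_\N^T(\N\S_\N^T)^\dagger\N$. Assume that
\begin{enumerate}
\item[(a)] $\S_\N$ satisfies \eqref{eq:multi} for the pair $(\V,(\I-\V\V^T)\A^T)$ with error parameter $\sqrt{\epsilon/r}$;
\item[(b)] $\S_\M$ satisfies \eqref{eq:multi} for the pair $(\U,(\I-\U\U^T)\B)$ with error parameter $\sqrt{\epsilon/c}$.
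\end{enumerate}
Then the exact solution $\X^*=\M^\dagger\A\N^\dagger$ and the sketched solution
\[
\hat\X=(\S_\M\M)^\dagger\S_\M\A\S_\N^T(\N\S_\N^T)^\dagger
\]
satisfy
\begin{equation}\label{eq:main}
\|\A-\M\hat\X\N\|_F\le(1+4\epsilon)\|\A-\M\X^*\N\|_F .
\end{equation}
\end{theorem}

Replacing $\epsilon$ by $\epsilon/4$ gives the ratio $1+\epsilon$. The statement in \cite{ye2016} is meant in the same sense, since its proof reaches $\sqrt{1+256\epsilon}$ and then rescales $\epsilon$. Lemma~\ref{lem:sharp} in the appendix shows that some rescaling is unavoidable, and that equality can hold in \eqref{eq:main}.

The statement in \cite{ye2016} does not specify the pairs for which \eqref{eq:multi} is assumed. If it is assumed for all pairs, then (a) and (b) hold. If it is assumed only for the pairs occurring in the proof there, Lemma~\ref{lem:pairs} shows that our argument still gives the bound of \cite{ye2016}. In applications the sketches are random and \eqref{eq:multi} holds with good probability for each fixed pair. The next corollary covers this case. It takes the sketches to be independent, as does \cite{ye2016}, where the pair tested by $\S_\M$ also depends on $\S_\N$.

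\begin{corollary}\label{cor:random}
Let $\S_\M$ and $\S_\N$ be independent random matrices. Suppose that $\S_\M$ is a $1/2$-subspace embedding for $\M$ with probability at least $1-\delta$. Suppose also that, for each fixed $\E$, it satisfies \eqref{eq:multi} for $(\U,\E)$ with error parameter $\sqrt{\epsilon/c}$ with probability at least $1-\delta$. Assume the same of $\S_\N$, with $\N^T,\V,r$ in place of $\M,\U,c$. Then \eqref{eq:main} holds with probability at least $1-4\delta$.
\end{corollary}

\begin{proof}
Conditionally on $\S_\N$, the matrix $\B$ is fixed, so (b) fails with probability at most $\delta$. The same is true of (a) and of each embedding condition. Take a union bound.
\end{proof}

For constant $\delta$ and $\epsilon<1$, Theorem~\ref{thm:sizes} now shows that it suffices to take $s_c=\OM(c/\epsilon)$ for Gaussian sketches, $s_c=\OM(c/\epsilon+c^2)$ for sparse embeddings, and $s_c=\OM(c/\epsilon+c\log c)$ for leverage-score sampling. The same holds for $s_r$ with $r$ in place of $c$. The symmetric case of \cite{ye2016} follows as well.

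\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $\A$ be symmetric and $\N=\M^T$. Then \eqref{eq:main} remains true with $\hat\X$ replaced by $(\hat\X+\hat\X^T)/2$.
\end{corollary}

\begin{proof}
The new residual is the average of $\A-\M\hat\X\M^T$ and its transpose. Apply the triangle inequality.
\end{proof}

\section{Proof of Main Theorem}\label{sec:proof}

This section contains the entire proof. We begin with the one-sided inequality.

\begin{lemma}\label{lem:one}
Let $\B$ be any matrix with $m$ rows, and put $\E=(\I-\U\U^T)\B$. Let $\S$ be a $1/2$-subspace embedding for $\M$ that satisfies \eqref{eq:multi} for $(\U,\E)$ with error parameter $\sqrt{\epsilon/c}$. Then $\hat\B=\M(\S\M)^\dagger\S\B$ satisfies
\[
\|\hat\B-\Y\|_F\le\sqrt{1+4\epsilon}\,\|\B-\Y\|_F
\]
for every $\Y$ whose columns lie in $\range(\M)$.
\end{lemma}

\begin{proof}
Put $\W=\hat\B-\U\U^T\B$, so that $\W=\U\U^T\W$. Since $\S\hat\B$ is the orthogonal projection of $\S\B$ onto $\range(\S\M)$, the matrix $\S(\B-\hat\B)=\S\E-\S\W$ is orthogonal to $\S\W$. Hence
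\[
\tfrac12\|\W\|_F^2\le\|\S\W\|_F^2=\langle\S\W,\S\E\rangle=\langle\U^T\W,\U^T\S^T\S\E\rangle\le\sqrt\epsilon\,\|\W\|_F\|\E\|_F ,
\]
where the last step uses \eqref{eq:multi} with $\U^T\E=\0$ and $\|\U\|_F\le\sqrt c$. So $\|\W\|_F\le2\sqrt\epsilon\,\|\E\|_F$, and
\[
\|\hat\B-\Y\|_F\le\|\U\U^T\B-\Y\|_F+2\sqrt\epsilon\,\|\E\|_F\le\sqrt{1+4\epsilon}\,\|\B-\Y\|_F
\]
by the Cauchy--Schwarz inequality, because $\B-\Y$ is the orthogonal sum of $\U\U^T\B-\Y$ and $\E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\hat\A=\M\hat\X\N$ and $\A^*=\M\X^*\N$. By definition,
\[
\hat\A=\M(\S_\M\M)^\dagger\S_\M\B\qquad\text{and}\qquad\B^T=\N^T(\S_\N\N^T)^\dagger\S_\N\A^T .
\]
Applying Lemma~\ref{lem:one} to each of these gives, for every $\Y$ of the form $\M\X\N$,
\begin{equation}\label{eq:chain}
\|\hat\A-\Y\|_F\le\sqrt{1+4\epsilon}\,\|\B-\Y\|_F\le(1+4\epsilon)\|\A-\Y\|_F .
\end{equation}
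Such matrices $\Y$ form a linear space, and $\A^*$ is its closest point to $\A$. Therefore $\R=\A-\A^*$ is orthogonal to $\D=\hat\A-\A^*$. If $\D=\0$, then \eqref{eq:main} is trivial. Otherwise take $\Y=\A^*-t\D$ with $t=\|\R\|_F^2/\|\D\|_F^2$. Then
\begin{align*}
\|\hat\A-\Y\|_F^2&=(1+t)^2\|\D\|_F^2=(1+t)\bigl(\|\D\|_F^2+\|\R\|_F^2\bigr)=(1+t)\|\A-\hat\A\|_F^2,\\
\|\A-\Y\|_F^2&=\|\R\|_F^2+t^2\|\D\|_F^2=(1+t)\|\A-\A^*\|_F^2 .
\end{align*}
Dividing \eqref{eq:chain} by $\sqrt{1+t}$ gives \eqref{eq:main}.
\end{proof}

Geometrically, $\Y$ is chosen so that the triangle with vertices $\hat\A,\A,\Y$ has a right angle at $\A$. The point $\A^*$ is the foot of its altitude, and the last display expresses the similarity of this triangle to the one with vertices $\hat\A,\A^*,\A$.

\section{Conclusion}

The relative error bound for sketched generalized matrix approximation follows from one inequality for ordinary sketched regression, used once on each side, together with a right triangle. The proof needs only the lower half of each embedding condition and one product bound per sketch. It recovers the sketch sizes of \cite{ye2016} and gives the sharp ratio $1+4\epsilon$.

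\appendix
\section{Supplementary Lemmas}

These lemmas support the comparison with \cite{ye2016} made after Theorem~\ref{thm:main}. Neither is used in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:sharp}
For every $\epsilon>0$, equality can hold in \eqref{eq:main} with both sides nonzero. For $0<\epsilon\le1/2$, the approximation ratio can exceed $1+\epsilon$ even when the product bounds in Theorem~\ref{thm:main} hold for all pairs.
\end{lemma}

\begin{proof}
Take $m=n=2$, $c=r=1$, $\M=\N^T=\e_1$ and $\S_\M=\S_\N=\S$. Write $\G=\S^T\S=[g_{ij}]$ and $\eta=g_{12}/g_{11}$, so that $(\S\e_1)^\dagger\S=(1,\eta)$. For
\[
\A=\begin{pmatrix}0&1\\1&\eta\end{pmatrix}
\]
we get $\X^*=0$ and $\hat\X=\eta(2+\eta^2)$. The ratio is therefore $\sqrt{1+\eta^2(2+\eta^2)}=1+\eta^2$.

For the first claim let $\S=(1,2\sqrt\epsilon)/\sqrt2$, so $g_{11}=1/2$ and $g_{12}=\sqrt\epsilon$. Every $\E$ with $\e_1^T\E=\0$ has $\|\e_1^T\G\E\|_F=\sqrt\epsilon\,\|\E\|_F$. Hence the conditions of Theorem~\ref{thm:main} hold, and the ratio is $1+4\epsilon$.

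For the second claim we use the extremal case of Wielandt's inequality. Let $\S=\G^{1/2}$, where
\[
\G=\begin{pmatrix}1-\epsilon&\sqrt{\epsilon(1-\epsilon)}\\ \sqrt{\epsilon(1-\epsilon)}&1+\epsilon\end{pmatrix}.
\]
The eigenvalues of $\G-\I$ are $\pm\sqrt\epsilon$, so $\G$ is positive definite and \eqref{eq:multi} holds for all pairs with $\gamma=\sqrt\epsilon$. The embedding condition holds because $1/2\le g_{11}\le1$. The ratio is $1/(1-\epsilon)>1+\epsilon$. If \eqref{eq:multi} is required to be strict for nonzero pairs, decrease $\epsilon$ slightly in the definition of $\G$.
\end{proof}

The proof in \cite{ye2016} invokes \eqref{eq:multi} three times. For $\S_\N$ it uses the pair in (a) and one further pair. For $\S_\M$ it uses the pair in the next lemma.

\begin{lemma}\label{lem:pairs}
In Theorem~\ref{thm:main}, let $\epsilon\le1$ and replace the pair in (b) by $(\U,\F)$, where $\F=(\I-\U\U^T)\A\S_\N^T\S_\N\V$. Then
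\[
\|\A-\M\hat\X\N\|_F^2\le(1+184\epsilon)\|\A-\M\X^*\N\|_F^2 .
\]
\end{lemma}

\begin{proof}
Put $\E=(\I-\U\U^T)\B$ and $\K=\V^T\S_\N^T\S_\N\V$. The eigenvalues of $\K$ lie in $[1/2,3/2]$. The definition of $\B$ gives $\B=\B\V\V^T$ and $(\A-\B)\S_\N^T\S_\N\V=\0$. Hence $\F=\E\V\K$ and $\E=\F\K^{-1}\V^T$, so
\[
\|\U^T\S_\M^T\S_\M\E\|_F\le2\|\U^T\S_\M^T\S_\M\F\|_F\le2\sqrt{\epsilon/c}\,\|\U\|_F\|\F\|_F\le3\sqrt{\epsilon/c}\,\|\U\|_F\|\E\|_F .
\]
Thus (b) holds with $9\epsilon$ in place of $\epsilon$, and the first factor in \eqref{eq:chain} becomes $\sqrt{1+36\epsilon}$. The rest of the proof is unchanged, and it bounds the squared ratio by $(1+36\epsilon)(1+4\epsilon)\le1+184\epsilon$.
\end{proof}

\end{document}
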